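\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight bounds on the size of branch-and-bound and branch-and-cut trees for the lot-sizing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the worst-case number of leaves needed to solve an $n$-period lot-sizing problem by branching on general split disjunctions is exactly $2^{n-2}+1$. This improves the lower bound $2^{n/2-1}$ of Dey and Shah. For integer demands at most $\Delta$, the worst case is $2^{n-\Theta(1+n\log\log\Delta/\log\Delta)}$. We also show that $2^{\lfloor (n-1)/2^{r+1}\rfloor}$ leaves may be needed even when any number of split cuts of rank at most $r$ can be added throughout the tree. For Wagner--Whitin costs, the order of this exponent is optimal.
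\end{abstract}

\section{Introduction}

\subsection{Branch-and-bound procedure}

Branch-and-bound, due to Land and Doig~\cite{LD}, solves a mixed integer linear program by recursively subdividing its linear programming (LP) relaxation. Let $y$ be the vector of integer variables. In a \emph{general} branch-and-bound tree, the two children of a node receive the two sides of a split disjunction
\begin{equation}\label{eq:split}
(\pi^\top y\le\eta)\ \vee\ (\pi^\top y\ge\eta+1),\qquad \pi,\ \eta\text{ integral}.
\end{equation}
The tree is \emph{simple} if every $\pi$ is a unit vector. The inequalities collected on the path from the root to a node are its \emph{branching constraints}. Each integer vector $y$ satisfies the branching constraints of exactly one leaf, and we say that it \emph{reaches} this leaf. A tree \emph{solves} a minimization problem with optimal value $\OPT$ if the LP at every leaf is infeasible or has value at least $\OPT$.

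In a \emph{branch-and-cut} tree we may also add split cuts at any node, and they are inherited by its descendants. A split cut is an inequality that holds on both sides of a disjunction~\eqref{eq:split}, within the polyhedron defined by some of the constraints present at the node. Its \emph{rank} is one more than the largest rank of those constraints. Original constraints and branching constraints have rank~$0$. A tree has rank at most $r$ if all its cuts do. We place no limit on the number of cuts.

\paragraph{Upper bounds on tree size.}
Small trees are known to exist for several models of random integer programs. Pataki, Tural and Wong~\cite{PTW} obtain them from basis reduction. Dey, Dubey and Molinaro~\cite{DDM1} show that simple trees of polynomial size suffice, with good probability, for random packing problems with a fixed number of constraints. Basu et al.~\cite{BCDJ} show that adding cuts can shrink a tree by an exponential factor.

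\paragraph{Lower bounds on tree size.}
Exponential bounds for simple trees go back to Jeroslow~\cite{J} and Chv\'atal~\cite{C}. For general trees, Dadush and Tiwari~\cite{DT} proved the bound $2^n/n$ for the cross-polytope. It was sharpened to $2^n$ in~\cite{DDM2}, which also treats packing, covering and travelling salesman instances. Gl\"aser and Pfetsch~\cite{GP} later used interpolation to obtain superpolynomial bounds for pure integer programs of polynomial encoding length.

The work closest to ours is that of Dey and Shah~\cite{DS}, who proved an exponential lower bound for lot-sizing. We know of no later improvement of their bound. Here we determine the worst case exactly, describe how it depends on the size of the demands, and extend the exponential lower bound to branch-and-cut.

\subsection{Lot-sizing problem}

An instance has periods $[n]=\{1,\dots,n\}$, with nonnegative demands $d_j$, unit production costs $p_j$ and setup costs $f_j$. For a vector $v$, write $v_{i,j}=v_i+\dots+v_j$, with empty sums equal to zero. Logarithms are to base~$2$. We use the same formulation as~\cite{DS}:
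\begin{subequations}\label{eq:ls}
\begin{align}
\min\quad & p^\top x+f^\top y\\
\text{s.t.}\quad & x_{1,j}\ge d_{1,j}\quad (j<n),\qquad x_{1,n}=d_{1,n},\label{eq:flow}\\
& 0\le x_j\le d_{j,n}\,y_j,\qquad 0\le y_j\le 1\qquad (j\in[n]),\label{eq:link}\\
& y\in\mathbb Z^n.
\end{align}
\end{subequations}
The production variables $x$ are continuous, so disjunctions involve only $y$. Period $j$ is \emph{open} if $y_j=1$. Let $P$ be the polytope given by \eqref{eq:flow} and \eqref{eq:link}. Let $s_j=x_{1,j}-d_{1,j}$ be the stock after period $j$, so that $s_0=s_n=0$. The instance has \emph{Wagner--Whitin costs} if $p_1\ge\dots\ge p_n$. All our hard instances have this property.

Dynamic programming solves~\eqref{eq:ls} in polynomial time~\cite{WW}, and the convex hull of its solutions is known~\cite{BVW}. Nevertheless, Dey and Shah~\cite{DS} showed that general trees need $2^{n/2-1}$ leaves when $d_j=f_j=1$ and $p_j=n-j+1$. This is about the square root of the size of complete enumeration. Our first result closes the gap.

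\begin{theorem}\label{thm:exact}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $d_j=(2n)^{n-1-j}$ for $j<n$, let $d_n=(2n)^{n-1}$, and let
\begin{equation}\label{eq:costs}
f_j=1,\qquad p_j=1+\sum_{i=j+1}^n\frac1{d_i}\qquad(j\in[n]).
\end{equation}
Every general branch-and-bound tree solving this instance has at least $2^{n-2}+1$ leaves.
\item Every instance with $n$ periods is solved by a simple tree with at most $2^{n-2}+1$ leaves.
\end{enumerate}
\end{theorem}

So in the worst case general disjunctions do not save a single leaf over variable disjunctions. The numbers in part~(a) have $O(n\log n)$ bits. The next theorem describes what happens with smaller demands.

\begin{theorem}\label{thm:data}
Let $n\ge2$, $\Delta\ge4$ and $\lambda=\log\log\Delta/\log\Delta$.
\begin{enumerate}[label=(\alph*)]
\item There is an instance with $n$ periods, integer demands at most $\Delta$ and integer costs at most $n\Delta$, such that every general branch-and-bound tree solving it has at least $2^{\,n-5\lambda n-2}$ leaves.
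\item Every instance with $n$ periods and integer demands at most $\Delta$ is solved by a simple tree with at most $2^{\,n-\lambda n/675+3}$ leaves.
\end{enumerate}
\end{theorem}

Taking $\Delta=n$ in (a) gives the lower bound $2^{n-o(n)}$ with integer data at most $n^2$. By (b), a lower bound of $\Omega(2^n)$ requires demands with $\Omega(n\log n)$ bits, so the bit length of the demands in Theorem~\ref{thm:exact} has the optimal order.

Both the instance of~\cite{DS} and that of Theorem~\ref{thm:exact} are solved at the root by the $n$ rank-one cuts $s_{j-1}\ge d_j(1-y_j)$. Our last result shows that no fixed rank removes the exponential behaviour on all instances.

\begin{theorem}\label{thm:cuts}
Let $n\ge2$ and $r\ge0$ be integers.
\begin{enumerate}[label=(\alph*)]
\item There is an instance with $n$ periods, unit demands and integer costs at most $n$, such that every branch-and-cut tree of rank at most $r$ solving it has at least $2^{\lfloor (n-1)/2^{r+1}\rfloor}$ leaves.
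\item If $r\ge1$, every instance with $n$ periods and Wagner--Whitin costs is solved by a branch-and-cut tree of rank at most $r$ with at most $2^{\lceil n/2^{r-1}\rceil}$ leaves.
\end{enumerate}
\end{theorem}

The case $r=0$ of (a) recovers the bound of~\cite{DS}. For Wagner--Whitin costs, the two parts show that polynomially many leaves always suffice if and only if $r\ge\log n-\log\log n-O(1)$.

Our lower bounds build on the midpoint argument of~\cite{DS}; see also~\cite{DDM2} and the hiding sets of Kaibel and Weltge~\cite{KW}. Dey and Shah apply this argument to optimal solutions in which every second period is open. We use geometrically decreasing demands to make essentially all setup patterns nearly optimal at once, and a large final demand to keep their midpoints feasible. Theorem~\ref{thm:cuts}(a) combines a different construction with the halving idea behind Dey's logarithmic lower bound on split rank~\cite{D}. Theorem~\ref{thm:cuts}(b) uses the inequalities of Pochet and Wolsey~\cite{PW}. The next three sections prove the three theorems.

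\section{Proof of Theorem~\ref{thm:exact}}

A vector $x\ge0$ satisfies~\eqref{eq:flow} exactly when it arises by assigning each demand $d_j$, possibly in fractions, to periods $i\le j$. Hence the least cost of a solution whose set of open periods is $O$ equals
\begin{equation}\label{eq:cO}
c(O)=f(O)+\sum_{j:\,d_j>0}d_j\min\{p_i: i\in O,\ i\le j\},
\end{equation}
where $f(O)=\sum_{i\in O}f_i$ and $\min\emptyset=\infty$. For $w\in\{0,1\}^n$, let $x(w)$ be the plan that produces each positive demand $d_j$ in the latest period $i\le j$ with $w_i=1$, provided such periods exist.

\subsection{The lower bound}

The first two claims hold for arbitrary positive demands, with costs given by~\eqref{eq:costs}. Unit demands give the instance of~\cite{DS}. For $w\in\{0,1\}^n$ with $w_1=1$, define
\[
e(w)=\sum_{\substack{i<j\\ w_i=w_{i+1}=\dots=w_j=0}}\frac{d_j}{d_i}.
\]

\begin{claim}\label{cl:opt}
We have $\OPT=p^\top d+n$, and $(x(w),w)$ costs $\OPT+e(w)$.
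\end{claim}

\begin{proof}
Every feasible solution opens period $1$. Since $p$ is decreasing, $x(w)$ is a cheapest plan for $w$. If $w_j=1$, the setup and the demand of period $j$ together cost $p_jd_j+1$. If $w_j=0$ and $a$ is the latest open period before $j$, the demand of period $j$ costs
\[
p_ad_j=p_jd_j+1+\sum_{a<i<j}\frac{d_j}{d_i}.
\]
Summing over $j$ gives $p^\top d+n+e(w)$. Finally $e(w)\ge0$, with equality for the all-ones vector.
\end{proof}

\begin{claim}\label{cl:mid}
Suppose $u,v\in\{0,1\}^n$ reach the same leaf of a general branch-and-bound tree that solves the instance. Let $w$ be their coordinatewise maximum. If $w_1=1$, and $x_j(w)\le d_{j,n}/2$ whenever $u_j\ne v_j$, then
\[
\|u-v\|_1\le 2e(w).
\]
\end{claim}

\begin{proof}
By convexity, $\hat y=(u+v)/2$ satisfies the branching constraints of the leaf. Where $u$ and $v$ agree, $\hat y_j=w_j$. Elsewhere $\hat y_j=1/2$ and $w_j=1$. The hypothesis therefore gives $(x(w),\hat y)\in P$. By Claim~\ref{cl:opt}, this point costs $\OPT+e(w)-\|u-v\|_1/2$, and this must be at least $\OPT$.
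\end{proof}

We now choose the demands, with two parameters that will also serve for Theorem~\ref{thm:data}. For integers $K\ge2$ and $k\ge1$, put
\begin{equation}\label{eq:demands}
d_j=K^{\,k-1-((j-1)\bmod k)}\quad(j<n),\qquad d_n=K^k.
\end{equation}
The periods before $n$ thus form blocks with demands $K^{k-1},\dots,K,1$, the last block possibly being cut short. Let
\[
\mathcal S=\{w\in\{0,1\}^n:\ w_n=1,\text{ and }w_j=1\text{ whenever }k\text{ divides }j-1\}.
\]
This set is closed under coordinatewise maximum.

\begin{claim}\label{cl:S}
For $w\in\mathcal S$, we have $x_j(w)\le d_{j,n}/2$ for all $j<n$, and $e(w)\le (n-2)/(K-1)$.
\end{claim}

\begin{proof}
Period $n$ and the first period of each block are open, so a period $j<n$ produces only for its own block. Hence $x_j(w)\le d_{j,n-1}$ and $x_j(w)\le 1+K+\dots+K^{k-1}\le d_n$. Adding these two inequalities proves the first assertion.

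A run of zeros of $w$ lies inside one block, where $d_j/d_i=K^{-(j-i)}$. Each of the at most $n-2$ indices $j$ with $w_j=0$ therefore contributes at most $\sum_{h\ge1}K^{-h}=1/(K-1)$ to $e(w)$.
\end{proof}

The instance of Theorem~\ref{thm:exact}(a) is the case $k=n-1$, $K=2n$. Here $\mathcal S$ consists of the $2^{n-2}$ vectors with $w_1=w_n=1$. Let
\[
\mathcal S'=\mathcal S\cup\{(0,1,\dots,1)\}.
\]
The added vector is infeasible for~\eqref{eq:ls}, but it still reaches a leaf. Two distinct vectors $u,v\in\mathcal S'$ agree in coordinate $n$, and their maximum lies in $\mathcal S$. If they reached the same leaf, Claims~\ref{cl:mid} and~\ref{cl:S} would give
\[
1\le\|u-v\|_1\le\frac{2(n-2)}{2n-1}<1.
\]
So the tree has at least $|\mathcal S'|=2^{n-2}+1$ leaves, which proves part~(a).

\paragraph{Remark.}
Claim~\ref{cl:mid} also improves the bound for the instance of~\cite{DS} itself. Consider the binary vectors that begin and end with $1$ and have no two consecutive zeros. If $u,v$ are two of them, their maximum $w$ has $e(w)=0$. If $u_j\ne v_j$, then $j<n$ and $w_{j+1}=1$, so $x_j(w)=1\le d_{j,n}/2$. These vectors therefore reach distinct leaves. Their number is the Fibonacci number $F_n=\Theta(((1+\sqrt5)/2)^n)$.

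\subsection{The upper bound}

Consider any instance. If all demands vanish, the root alone solves it. Otherwise let $t$ be the first period with $d_t>0$. If $t=n$, every point of $P$ has $y_i\ge x_i/d_n$ and costs at least $\sum_i(x_i/d_n)\,c(\{i\})\ge\OPT$, so again the root suffices.

Now let $t<n$. Branch on $y_1,\dots,y_t$ in order of nondecreasing unit cost, continuing only in the child where the variable is $0$. This gives one infeasible node, where all $t$ variables are $0$, and $t$ nodes where one of them is fixed to $1$. Below each of these $t$ nodes, enumerate all values of $y_{t+1},\dots,y_{n-1}$. Since $t\le 2^{t-1}$, the number of leaves is
\[
1+t\,2^{n-1-t}\le 1+2^{n-2}.
\]

Let $(x,y)$ be feasible for the LP at a leaf. Let $O$ be the set of periods fixed to $1$ there, and let $i^*$ be its element in $[t]$. For $j\ge t$, put $\mu_j=\min\{p_i:i\in O,\ i\le j\}$. A period $i<n$ with $x_i>0$ either belongs to $O$ or is an unfixed period of $[t]$, in which case $p_i\ge p_{i^*}$. So each unit of $d_j$ that is produced before period $n$ costs at least $\mu_j$.

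Put $\theta=x_n/d_n$, with $\theta=0$ if $d_n=0$. Then $0\le\theta\le y_n\le 1$, and
\begin{align*}
p^\top x+f^\top y
&\ge f(O)+\sum_{j=t}^{n-1}\mu_jd_j+(1-\theta)\mu_nd_n+\theta(f_n+p_nd_n)\\
&\ge(1-\theta)\,c(O)+\theta\,c(O\cup\{n\})\ \ge\ \OPT.
\end{align*}
Hence the tree solves the instance, which proves part~(b). \qed

\section{Proof of Theorem~\ref{thm:data}}

Write $L=\log\Delta\ge2$, so that $\lambda=(\log L)/L\le1$.

\subsection{The lower bound}

If $\lambda\ge1/5$, the bound is less than $1$ and there is nothing to prove. Assume $\lambda<1/5$, which implies $L>16$. Use the demands~\eqref{eq:demands} and costs~\eqref{eq:costs} with
\[
K=\lfloor L\rfloor,\qquad k=\lfloor1/\lambda\rfloor.
\]
All demands divide $K^k$, and $K^k\le L^{1/\lambda}=\Delta$. Multiplying the objective by $K^k$ gives integer costs at most $n\Delta$ and does not change which trees solve the instance.

Since $1/k\le\lambda/(1-\lambda)\le5\lambda/4$, we have
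\[
\log|\mathcal S|\ge n-n/k-2\ge n-\tfrac54\lambda n-2.
\]
By Claims~\ref{cl:mid} and~\ref{cl:S}, two vectors of $\mathcal S$ that reach the same leaf are at Hamming distance at most $D=2n/(K-1)$. The number of vectors of $\mathcal S$ reaching any one leaf is therefore at most
\[
\sum_{i\le D}\binom ni\le K^D\sum_{i=0}^n\binom niK^{-i}=K^D(1+1/K)^n.
\]
Using $K-1\ge7L/8$ and $\log L\ge4$, the logarithm of this quantity is at most
\[
\frac{2n\log K}{K-1}+\frac{3n}{2K}\le\frac{16}7\lambda n+\frac37\lambda n.
\]
As $5/4+19/7<5$, the tree has at least $2^{n-5\lambda n-2}$ leaves. This proves part~(a).

\subsection{The upper bound}

For $0<\rho\le1$, call an index $i\in\{2,\dots,n-1\}$ \emph{$\rho$-flat} if $d_{i+1}\ge\rho d_i$. Let $N_\rho$ be the number of such indices. We show that flat indices allow pruning, and then that bounded demands force many flat indices.

\begin{claim}\label{cl:prune}
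For $0<\rho\le1$, every instance is solved by a simple tree with at most $2^{\,n+2-\rho N_\rho/135}$ leaves.
\end{claim}

\begin{proof}
Some residue class modulo $3$ contains $G\ge N_\rho/3$ indices that are $\rho$-flat. Their \emph{windows} $\{i-1,i,i+1\}$ are pairwise disjoint. Put $\delta=\rho/3$ and $m=\lfloor\delta G/15\rfloor$. Let $R$ consist of $m$ periods with the smallest setup costs, and let $\phi=\min_{j\notin R}f_j$. Then $f(R)\le m\phi$. At least $G-m$ windows avoid $R$, and we keep exactly $G-m$ of these.

For each kept window, with centre $i$, put $q_i=p_{i-1}-p_i$. We designate one value of $(y_{i-1},y_i,y_{i+1})$ as \emph{wasteful}.
\begin{enumerate}[label=(\roman*)]
\item If $q_id_i\le(1-\delta)f_i$, the wasteful pattern is $(1,1,1)$. Closing period $i$ and moving the production of $d_i$ from $i$ to $i-1$ saves $f_i-q_id_i\ge\delta\phi$.
\item Otherwise the wasteful pattern is $(1,0,0)$. Here $q_i>0$. Opening period $i$ and moving the production of $d_i+d_{i+1}$ from $i-1$ to $i$ saves
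\[
q_i(d_i+d_{i+1})-f_i\ge\big((1+3\delta)(1-\delta)-1\big)f_i\ge\delta\phi,
\]
by flatness and $\delta\le1/3$.
\end{enumerate}

We first show that if a set $O$ of open periods displays the wasteful pattern in $b$ windows, then
\begin{equation}\label{eq:waste}
c(O)\ge\OPT+b\,\delta\phi.
\end{equation}
We may assume $c(O)<\infty$. Call $j\in O$ redundant if an earlier period of $O$ has unit cost at most $p_j$. Close all redundant periods, and produce each demand in the latest remaining open period not after it. By~\eqref{eq:cO}, the production cost is unchanged. Each wasteful window that contained a redundant period has now yielded a saving of at least $\phi$.

Every other wasteful window still has its pattern. In case (i), period $i$ produces only $d_i$. In case (ii), period $i-1$ produces $d_i$ and $d_{i+1}$. So the modification described above can be carried out. Each modification changes only setups and assignments of demands inside its own window, so all of them can be made together and their savings add. The resulting feasible solution costs at most $c(O)-b\delta\phi$, which proves~\eqref{eq:waste}.

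To build the tree, first enumerate all values of the variables $y_j$ with $j\notin R$. At one of the resulting $2^{n-m}$ nodes, let $O$ consist of $R$ and the periods fixed to $1$, and let $b$ be the number of wasteful windows. Raising $y_j$ to $1$ for all $j\in R$ keeps an LP solution feasible and adds at most $m\phi$ to its cost. So the LP at the node is infeasible or has value at least $c(O)-m\phi$. By~\eqref{eq:waste}, the node can be left as a leaf if $b\ge m/\delta$. Below each remaining node, enumerate the variables indexed by $R$ as well. This tree solves the instance.

For a uniformly random one of the $2^{n-m}$ nodes, $b$ is binomial with parameters $G-m$ and $1/8$. Markov's inequality applied to $2^{-b}$ gives
\[
\Pr[b<m/\delta]\le 2^{m/\delta}(15/16)^{G-m}\le2^{\,m/\delta-(G-m)/11}\le2^{-m}.
\]
Here we used $(16/15)^{11}>2$, then $G\ge15m/\delta$ and $\delta\le1/3$. The tree therefore has at most $2^{n-m}+2^n2^{-m}=2^{n-m+1}$ leaves. Finally, $m\ge\rho N_\rho/135-1$.
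\end{proof}

\begin{claim}\label{cl:flat}
If the demands are integers at most $\Delta$ and $\rho=L^{-1/2}$, then $\max\{N_1,\rho N_\rho\}\ge\lambda n/5-1$.
\end{claim}

\begin{proof}
Deleting the $1$-flat indices splits $\{2,\dots,n-1\}$ into at most $N_1+1$ intervals. These contain all indices that are not $\rho$-flat. Every index $i$ in them satisfies $d_i>d_{i+1}$, and hence $d_i\ge1$.

Suppose that one interval contains $h\ge1$ indices $i_1<\dots<i_h$ that are not $\rho$-flat. Then
\[
1\le d_{i_h}\le\rho^{h-1}d_{i_1}\le\rho^{h-1}\Delta,
\]
so $h\le1+2/\lambda\le3/\lambda$. It follows that $n-2-N_\rho\le3(N_1+1)/\lambda$. Since $\lambda\le1$ and $\lambda=2(\log\sqrt L)/L\le2\rho$, we obtain $\lambda n\le2\rho N_\rho+3N_1+5$, as required.
\end{proof}

Applying Claim~\ref{cl:prune} with the better of $\rho=1$ and $\rho=L^{-1/2}$ proves part~(b). \qed

\section{Proof of Theorem~\ref{thm:cuts}}

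\subsection{The lower bound}

Let $k=2^{r+1}$ and $m=\lfloor(n-1)/k\rfloor$. We may assume $m\ge1$. Put $b_t=n-(m-t)k$ for $0\le t\le m$, and note that $b_0\ge1$. Divide the horizon into blocks
\[
B_0=\{1,\dots,b_0\},\qquad B_t=\{b_{t-1}+1,\dots,b_t\}\quad(t\in[m]).
\]
All demands are $1$. For $j\in B_t$, let $p_j=m-t$. Let $f_j=0$ for $j\in B_0$, and $f_j=b_t-j$ for $j\in B_t$ with $t\ge1$.

Each $a\in B_1\times\dots\times B_m$ defines a feasible solution $z(a)$ of~\eqref{eq:ls}, as follows. Open the periods of $B_0$ and all periods $a_t$ and $b_t$. Produce each demand of $B_0$ in its own period. For $t\ge1$, produce the demands of periods $b_{t-1}+1,\dots,a_t-1$ in period $b_{t-1}$, and those of periods $a_t,\dots,b_t$ in period $a_t$. We say that $a$ reaches a leaf if the $y$-part of $z(a)$ does.

\begin{claim}\label{cl:za}
Every $z(a)$ is optimal.
\end{claim}

\begin{proof}
Take any feasible solution. Charge to each block its setup costs, together with the amount by which the production cost of each of its demands $d_j$ exceeds $p_j$. The total cost is $\sum_jp_j$ plus the sum of the charges, and the charge of $B_0$ is nonnegative.

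Let $t\ge1$. A demand of $B_t$ that is produced in an earlier block adds at least $1$ to the charge. If $B_t$ has no open period, its charge is thus at least $k$. If its first open period is $j$, the charge is at least $(j-1-b_{t-1})+(b_t-j)=k-1$. In $z(a)$, the charge is $0$ for $B_0$ and exactly $k-1$ for every other block.
\end{proof}

Fix $t\in[m]$. Let $g$ be the vector in $(x,y)$-space with entry $-1$ at $x_{b_{t-1}}$, entry $+1$ at $x_{b_t}$, and zeros elsewhere. Its cost is $-1$. The essential property of the instance is that this one direction improves the midpoint of any two solutions that differ in block $t$.

\begin{claim}\label{cl:pair}
If $a_t\ne a'_t$, then $\frac12\big(z(a)+z(a')+g\big)\in P$.
\end{claim}

\begin{proof}
Assume $a_t<a'_t$. The midpoint of $z(a)$ and $z(a')$ is in $P$, so we need only check the constraints whose slack is reduced by $g$.
\begin{enumerate}[label=(\roman*)]
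\item Adding $g$ lowers $s_j$ by one for $b_{t-1}\le j<b_t$. In $z(a)$, this stock equals $a_t-1-j$ if $j<a_t$, and $b_t-j$ otherwise. It is thus at least $1$ unless $j=a_t-1$. Likewise, in $z(a')$ it is at least $1$ unless $j=a'_t-1$. The two stocks therefore sum to at least $1$.
\item Adding $g$ lowers $x_{b_{t-1}}$ by one. In $z(a')$, this variable is at least $a'_t-1-b_{t-1}\ge1$.
\item Adding $g$ raises $x_{b_t}$ by one. In $z(a)$, period $b_t$ is open and its own demand is produced in $a_t<b_t$. So the constraint $x_{b_t}\le d_{b_t,n}\,y_{b_t}$ has slack at least $1$ there.\qedhere
\end{enumerate}
\end{proof}

\begin{claim}\label{cl:halve}
Let $A$ be a set of vectors $a$ that reach the same leaf of a branch-and-cut tree and have pairwise distinct coordinates $a_t$. If $|A|>2^q$ for an integer $q\ge0$, then
\[
z_A=\frac1{|A|}\Big(g+\sum_{a\in A}z(a)\Big)
\]
satisfies every constraint of rank at most $q$ at that leaf.
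\end{claim}

\begin{proof}
For $a\in A$, the point $z(a)$ is feasible for~\eqref{eq:ls} and satisfies the branching constraints. It therefore satisfies all cuts at the leaf too. For any nonempty $A'\subseteq A$, the point $z_A$ is a convex combination of $z_{A'}$ and the points $z(a)$ with $a\in A\setminus A'$. So, for each constraint, it suffices to find some $A'$ such that $z_{A'}$ satisfies it.

We use induction on $q$. For a constraint of rank $0$, take any $A'$ of size two. Then $z_{A'}\in P$ by Claim~\ref{cl:pair}, and $z_{A'}$ satisfies the branching constraints because the $y$-part of $g$ is zero.

Now consider a cut of rank at most $q$, where $q\ge1$. It is derived from a split disjunction and constraints of rank at most $q-1$, all of which are present at the leaf. There is a set $A'\subseteq A$ with $|A'|>2^{q-1}$ whose points $z(a)$ all lie on one side of the disjunction. The point $z_{A'}$ lies on that side as well. By induction it satisfies the constraints used to derive the cut, and hence it satisfies the cut.
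\end{proof}

By Claim~\ref{cl:za}, the point $z_A$ costs $\OPT-1/|A|$. Consider a tree of rank at most $r$ that solves the instance. By Claim~\ref{cl:halve}, the vectors reaching any one leaf take at most $2^r$ values in coordinate $t$. This holds for every $t\in[m]$, so each leaf is reached by at most $2^{rm}$ vectors. There are $k^m=2^{(r+1)m}$ vectors in all, so the tree has at least $2^m$ leaves. This proves part~(a).

\subsection{The upper bound}

For $1\le i\le l+1\le n+1$, consider the inequality
\[
W(i,l):\qquad s_{i-1}\ge\sum_{j=i}^l d_j\,(1-y_{i,j}).
\]
The next claim is due to Pochet and Wolsey~\cite{PW}. For completeness we prove it by a standard dependent rounding, in the manner of~\cite{BTV}.

\begin{claim}\label{cl:PW}
Under Wagner--Whitin costs, every $(x,y)\in P$ that satisfies all the inequalities $W(i,l)$ costs at least $\OPT$.
\end{claim}

\begin{proof}
Since $y_{i,j}$ is nondecreasing in $j$, a suitable choice of $l$ gives
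\begin{equation}\label{eq:plus}
s_{i-1}\ge\sum_{j=i}^nd_j\max\{0,1-y_{i,j}\}\qquad(i\in[n]).
\end{equation}
Choose $\theta$ uniformly in $[0,1)$ and put $w_j=\lfloor\theta+y_{1,j}\rfloor-\lfloor\theta+y_{1,j-1}\rfloor\in\{0,1\}$. Then $\mathbb E\,w_j=y_j$ and $\Pr[w_{i,j}=0]=\max\{0,1-y_{i,j}\}$.

By~\eqref{eq:plus} with $i=1$, every $j$ with $d_j>0$ has $y_{1,j}\ge1$, and hence $w_{1,j}\ge1$. So $(x(w),w)$ is always feasible. Its expected stock after period $i-1$ is the right-hand side of~\eqref{eq:plus}. On $P$ the objective equals
\[
p^\top d+\sum_{i=2}^n(p_{i-1}-p_i)\,s_{i-1}+f^\top y,
\]
in which the stocks have nonnegative coefficients. Thus $(x,y)$ costs at least the expected cost of $(x(w),w)$, which is at least $\OPT$.
\end{proof}

Divide the horizon into $\lceil n/2^{r-1}\rceil$ groups of at most $2^{r-1}$ consecutive periods. For each group $I$ in turn, branch at every current leaf on
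\[
\Big(\sum_{j\in I}y_j\le0\Big)\ \vee\ \Big(\sum_{j\in I}y_j\ge1\Big).
\]
This gives $2^{\lceil n/2^{r-1}\rceil}$ leaves. Fix one of them. Call a group, and each of its periods, \emph{live} if the second side was chosen for it.

\begin{claim}\label{cl:rank}
If $\{i,\dots,l\}$ contains fewer than $2^q$ live periods, for an integer $q\ge0$, then cuts of rank at most $q$ can be added at the leaf so that its constraints of rank at most $q$ imply $W(i,l)$.
\end{claim}

\begin{proof}
If there is no live period, the constraints of rank $0$ force $y_j=x_j=0$ for $i\le j\le l$. Then $s_{i-1}=d_{i,l}+s_l\ge d_{i,l}$, which gives $W(i,l)$. This covers $q=0$ and empty intervals.

Otherwise, choose a live period $h$ in the interval such that $\{i,\dots,h-1\}$ and $\{h+1,\dots,l\}$ each contain fewer than $2^{q-1}$ live periods. By induction, we may assume that $W(i,h-1)$ and $W(h+1,l)$ follow from constraints of rank at most $q-1$. Consider the disjunction $(y_{i,h}\le0)\vee(y_{i,h}\ge1)$.

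On the first side, $y_j=x_j=0$ for $i\le j\le h$, so $s_{i-1}=d_{i,h}+s_h$ and $W(i,l)$ follows from $W(h+1,l)$. On the second side, the terms with $j\ge h$ are nonpositive, and $W(i,l)$ follows from $W(i,h-1)$. Hence $W(i,l)$ is a split cut of rank at most $q$.
\end{proof}

Now take any interval $\{i,\dots,l\}$. If it contains no entire live group, it has at most $2(2^{r-1}-1)<2^r$ live periods, and Claim~\ref{cl:rank} gives $W(i,l)$ with rank at most $r$. Otherwise, let $h$ be the last period of the first entire live group that it contains. The previous case applies to $W(i,h-1)$. Since $y_{i,h}\ge1$ at the leaf, this inequality implies $W(i,l)$.

All the inequalities $W(i,l)$ can therefore be enforced at every leaf by cuts of rank at most $r$. By Claim~\ref{cl:PW}, the resulting tree solves the instance, which proves part~(b). \qed

\begin{thebibliography}{99}

\bibitem{BVW} I.~Barany, T.~J. Van Roy and L.~A. Wolsey. Uncapacitated lot-sizing: the convex hull of solutions. \emph{Mathematical Programming Study} 22:32--43, 1984.

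\bibitem{BCDJ} A.~Basu, M.~Conforti, M.~Di Summa and H.~Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization -- II. arXiv:2011.05474, 2020.

\bibitem{BTV} D.~Bertsimas, C.-P. Teo and R.~Vohra. On dependent randomized rounding algorithms. \emph{Operations Research Letters} 24:105--114, 1999.

\bibitem{C} V.~Chv\'atal. Hard knapsack problems. \emph{Operations Research} 28:1402--1411, 1980.

\bibitem{DT} D.~Dadush and S.~Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.

\bibitem{D} S.~S. Dey. A note on the split rank of intersection cuts. \emph{Mathematical Programming} 130:107--124, 2011.

\bibitem{DDM1} S.~S. Dey, Y.~Dubey and M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. In \emph{Proceedings of SODA}, 2021.

\bibitem{DDM2} S.~S. Dey, Y.~Dubey and M.~Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

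\bibitem{DS} S.~S. Dey and P.~Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965, 2021.

\bibitem{GP} M.~Gl\"aser and M.~E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

\bibitem{J} R.~G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. \emph{Mathematical Programming} 6:105--109, 1974.

\bibitem{KW} V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without additional variables. arXiv:1311.3255, 2013.

\bibitem{LD} A.~H. Land and A.~G. Doig. An automatic method of solving discrete programming problems. \emph{Econometrica} 28:497--520, 1960.

\bibitem{PTW} G.~Pataki, M.~Tural and E.~B. Wong. Basis reduction and the complexity of branch-and-bound. In \emph{Proceedings of SODA}, 2010.

\bibitem{PW} Y.~Pochet and L.~A. Wolsey. Polyhedra for lot-sizing with Wagner--Whitin costs. \emph{Mathematical Programming} 67:297--323, 1994.

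\bibitem{WW} H.~M. Wagner and T.~M. Whitin. Dynamic version of the economic lot size model. \emph{Management Science} 5:89--96, 1958.

\end{thebibliography}
\end{document}
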